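\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{\bf Exploratory mean--variance portfolio selection without shorting: an elementary verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{LWZ} on Gaussian exploration in no-shorting mean--variance portfolio selection. One application of It\^o's formula, stopped when the wealth reaches the Lagrange multiplier, yields the exploratory value function, the optimal Gaussian policy, and the optimality of its mean for the original problem. This holds for bounded measurable market coefficients, an integrable exploration rate and square-integrable policy means. We then show that the value function is the unique viscosity solution of the HJB equation by trapping any solution between explicit power solutions. The original statement names no uniqueness class. We treat two growth classes, one of which contains the quadratic analogue of the textbook class that its proof invokes. The viscosity assertion holds at every time before the horizon for continuous coefficients. For measurable ones that form is false, and we prove an almost-everywhere version.

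\medskip\noindent\textbf{Keywords:} Mean--variance portfolio selection; no-shorting; Gaussian exploration; verification; viscosity solution.
\end{abstract}

\section{Introduction}

The mean--variance (MV) model of \citet{Mar} was recast in continuous time as a stochastic linear--quadratic (LQ) control problem by \citet{ZL}. When short sales are forbidden, the value function consists of two quadratic pieces, and its second derivative generally jumps where they meet. Several tools have been used to cope with this jump. \citet{LZL} work with viscosity solutions of the HJB equation. \citet{HZ} apply Tanaka's formula to the positive and negative parts of the state and then complete squares. \citet{CS} use martingale optimality in semimartingale markets, and \citet{SX} use the Meyer--It\^o formula in a market with jumps.

Reinforcement learning adds randomization to the model. Following the exploratory formulation of \citet{WZZ} and its entropy-free variant due to \citet{DDJZ}, \citet{LWZ} consider Gaussian policies with a nonnegative mean and a prescribed covariance. Their Theorem~1 identifies the value function of this auxiliary problem, characterizes it as the unique viscosity solution of the HJB equation, gives the optimal policy, and shows that its mean solves the original problem. The proof combines a Karush--Kuhn--Tucker scaling lemma, a computation of semijets, the dynamic programming and uniqueness theory in \citet{YZ}, and the solution of the original problem in \citet{LZL}. More recently, \citet{ZLZ} extend the result to regime switching. \citet{WPLW} treat running costs, taking dynamic programming and comparison as hypotheses.

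Our proof rests on two observations. First, a lower bound on the cost never has to cross the junction of the two pieces. The terminal cost is smallest at the junction, so we may stop the wealth there and ignore what happens afterwards. Until then only {\it one} quadratic is involved and the ordinary It\^o formula applies. The exploration term cancels, so the same calculation solves both problems. Second, the HJB equation has explicit solutions of every degree greater than one. Degrees above two bound a viscosity solution from above, degrees below two bound it from below, and the bounds meet at degree two. We thus need no dynamic programming principle, general comparison theorem, generalized It\^o formula, or prior solution of the original problem.

The closest precursor of the first step is the verification argument of \citet{HZ}, in which we replace Tanaka's formula by a stopping time. It is known that the {\it optimal} wealth does not cross the junction when prices are continuous \citep{CS,LWZ}; here we stop {\it every} competing wealth process. Rescaling the control in place of the Karush--Kuhn--Tucker argument already appears in \citet{ZLZ} and \citet{WPLW}. Power solutions go back to \citet{Mer}; see \citet{HSX} for cone constraints. Testing a viscosity solution against a smooth barrier is a classical device \citep{CIL}.

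The theorem of \citet{LWZ} leaves some conventions open, and we have to fix them. Two concern integrability and one concerns the times at which the viscosity inequalities are imposed. Without these the statement is meaningless or false. The last is the uniqueness class, for which we use either of the conditions (G1) and (G2) below. We do not prove uniqueness among all continuous functions regardless of their behavior at infinity, nor does the result cited in the original proof give this.

Section~2 sets up the two problems and these conventions. Section~3 proves the theorem. Section~4 explains the conventions by an example, and Section~5 concludes. The appendix adapts the viscosity argument to measurable coefficients.

\section{Problem Formulation}

\subsection{Notation}
We write $M^\intercal$ for the transpose, $\|\cdot\|$ for the Euclidean norm, and $\R^m_+$ for the nonnegative orthant. The Gaussian law with mean $a$ and covariance $\Sigma$ is $\mathcal N(a,\Sigma)$, a point mass if $\Sigma=0$. The process $W$ is an $m$-dimensional Brownian motion on a filtered probability space with the usual conditions. The set $\mathcal L^2_{\mathcal F}(t,T;\R^m_+)$ consists of the measurable adapted $\R^m_+$-valued processes $a$ with $\E\int_t^T\|a_s\|^2ds<\infty$.

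\subsection{The Target Problem with No-Shorting Constraints}
The interest rate $r_t$, the appreciation rates $b_t\in\R^m$ and the volatility $\sigma_t\in\R^{m\times m}$ are bounded measurable functions of time, and $\sigma_t\sigma_t^\intercal$ is uniformly positive definite. Put $\rho_t:=\sigma_t^{-1}(b_t-r_t\mathbf 1)$. For a target return $z$ and a Lagrange multiplier $w$, the \emph{target problem} is to minimize
\begin{equation}\label{cost}
\E[(x_T-w)^2]-(w-z)^2
\end{equation}
over $u\in\mathcal L^2_{\mathcal F}(t,T;\R^m_+)$, where $dx_s=u_s^\intercal\sigma_s(\rho_s\,ds+dW_s)$ and $x_t=x$.

\subsection{The Auxiliary Problem with Gaussian Policies}
Let $\Psi_t$ be a measurable function with values in the positive definite $m\times m$ matrices. We take the \emph{exploration rate}
\[
\kappa_t:=\operatorname{tr}[\Psi_t\sigma_t\sigma_t^\intercal]
\]
to be integrable on $[0,T]$, since the asserted value function is otherwise infinite at time $0$. A policy has the form $\pi(s,x)=\mathcal N(a(s,x),(x-w)^2\Psi_s)$, with $a$ measurable and $\R^m_+$-valued. Writing $a_s:=a(s,x_s)$, its exploratory wealth follows
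\[
dx_s=(\sigma_s\rho_s)^\intercal a_s\,ds+\sum_{j=1}^m\Bigl[(\sigma_s^\intercal a_s)_j^2+(x_s-w)^2(\sigma_s^\intercal\Psi_s\sigma_s)_{jj}\Bigr]^{1/2}dW^j_s,\qquad x_t=x.
\]
The policy is \emph{admissible} if this equation has a solution and, as in the target problem, $(a_s)\in\mathcal L^2_{\mathcal F}(t,T;\R^m_+)$. The \emph{auxiliary problem} is to minimize \eqref{cost} over admissible policies. Its value is denoted by $\tilde V(t,x;w)$.

From now on we use the state $y:=x-w$ and drop the constant in \eqref{cost}. Both problems then minimize $\E[y_T^2]$ for a process of the form
\begin{equation}\label{dyn}
dy_s=(\sigma_s\rho_s)^\intercal a_s\,ds+\eta_s^\intercal dW_s,\qquad \|\eta_s\|^2=\|\sigma_s^\intercal a_s\|^2+\kappa_sy_s^2 .
\end{equation}
For the target problem $a=u$, $\eta=\sigma^\intercal u$, and $\kappa$ is replaced by $0$.

\subsection{The HJB Equation}
In these variables the HJB equation of the auxiliary problem reads
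\begin{equation}\label{hjb}
\HH[v]:=\partial_tv+\inf_{a\in\R^m_+}\Bigl\{(\sigma_t\rho_t)^\intercal a\,\partial_yv+\tfrac12\bigl(\|\sigma_t^\intercal a\|^2+\kappa_ty^2\bigr)\partial_{yy}v\Bigr\}=0,\qquad v(T,y)=y^2 .
\end{equation}

\begin{definition}
Let $v\in C([0,T]\times\R)$ with $v(T,y)=y^2$. We call $v$ a \emph{viscosity solution} if, for every $(t,y)\in[0,T)\times\R$ and every $\varphi$ of class $C^{1,2}$ near $(t,y)$,
\begin{align}
\HH[\varphi](t,y)&\ge0\quad\text{when $v-\varphi$ has a local maximum at $(t,y)$},\label{sub}\\
\HH[\varphi](t,y)&\le0\quad\text{when $v-\varphi$ has a local minimum at $(t,y)$}.\label{super}
\end{align}
We call $v$ an \emph{a.e.\ viscosity solution} if these implications hold for all $t$ outside a null set, and $t\mapsto v(t,\cdot)$ is absolutely continuous in the supremum norm of each bounded interval.
\end{definition}

The first notion is that of \citet{LWZ}, with the time $t=T$ excluded. The second replaces it when the coefficients are only measurable. We prove uniqueness under either of the following conditions.
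\begin{itemize}
\item[(G1)] $c|y|^p-C\le v(t,y)\le C(1+|y|^q)$ for some constants $c,C>0$ and $1<p\le2\le q$.
\item[(G2)] $\sup_y|v(t,y)-v(s,y)|/(1+y^2)\to0$ as $t\to s$, for each $s\in[0,T]$.
\end{itemize}
The uniqueness theorem of \citet[Chapter~4]{YZ} concerns functions of linear growth which satisfy, among other things, $|v(t,y)-v(s,y)|\le K(1+|y|)|t-s|^{1/2}$. To accommodate the terminal value $y^2$, the weight $1+|y|$ has to become $1+y^2$. Every function in the resulting class satisfies (G2).

\section{Analyzing the Two Problems Together}

Throughout, $\pm$ is the sign of $y$, with either choice allowed at $y=0$. Define
\[
f^\pm_t(\mu):=\|\sigma_t^\intercal\mu\|^2\pm2(\sigma_t\rho_t)^\intercal\mu,\qquad
\mu^\pm_t:=\operatorname*{argmin}_{\mu\in\R^m_+}f^\pm_t(\mu),\qquad
\beta^\pm_t:=-f^\pm_t(\mu^\pm_t).
\]
The minimizer exists and is unique by strong convexity, and $f^\pm_t(\mu_t^\pm)\le0$ gives $\|\sigma_t^\intercal\mu^\pm_t\|\le2\|\rho_t\|$. It therefore depends continuously on $(\sigma_t,\rho_t)$. So $\mu^\pm$ and $\beta^\pm$ are bounded and measurable, and they are continuous if the coefficients are. The candidate value and mean are
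\[
V(t,y):=\tilde P^\pm_t\,y^2,\qquad \tilde P^\pm_t:=\exp\Bigl(\int_t^T(\kappa_s-\beta^\pm_s)\,ds\Bigr),\qquad a^*(t,y):=|y|\,\mu^\pm_t .
\]
The superscripts $-$ and $+$ correspond to $\Gamma_1$ and $\Gamma_2$ in \citet{LWZ}.

We begin with the stopping argument. It is valid for any integrable $\kappa\ge0$, including $\kappa=0$.

\begin{lemma}\label{stop}
Let $(y_s)$ satisfy \eqref{dyn} with $y_t=y$ and $a\in\mathcal L^2_{\mathcal F}(t,T;\R^m_+)$. Then $\E[y_T^2]\ge V(t,y)$. Equality holds if $a_s=a^*(s,y_s)$ and $(y_s)$ never vanishes.
\end{lemma}

\begin{proof}
We may assume $y\ne0$, which fixes the sign $\pm$. Let $\tau:=\inf\{s\ge t:y_s=0\}\wedge T$. Before $\tau$ we have $y_s=\pm|y_s|$, so It\^o's formula gives
\[
d(y_s^2)=y_s^2\bigl[f^\pm_s(a_s/|y_s|)+\kappa_s\bigr]ds+2y_s\eta_s^\intercal dW_s,
\qquad\text{while}\qquad
d\tilde P^\pm_s=-\tilde P^\pm_s\bigl[f^\pm_s(\mu^\pm_s)+\kappa_s\bigr]ds .
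\]
The usual estimate by Doob's and Gronwall's inequalities gives $\E\sup_sy_s^2<\infty$. Hence $\sup_s|y_s|\,(\int_t^T\|\eta_s\|^2ds)^{1/2}$ is integrable, and $\int\tilde P^\pm_sy_s\eta_s^\intercal dW_s$ is a martingale. Now $\tilde P^\pm_\tau y_\tau^2$ equals $0$ if $\tau<T$ and $y_T^2$ if $\tau=T$. The product rule thus yields
\begin{equation}\label{key}
\E[y_T^2]\ \ge\ \E[\tilde P^\pm_\tau y_\tau^2]
=V(t,y)+\E\int_t^\tau\tilde P^\pm_sy_s^2\bigl[f^\pm_s(a_s/|y_s|)-f^\pm_s(\mu^\pm_s)\bigr]ds\ \ge\ V(t,y).
\end{equation}
Under the stated conditions $\tau=T$ and the integrand is zero.
\end{proof}

Lemma~\ref{stop} is all that the two control problems require. For the HJB equation, we place $V=F_1$ in the family
\[
F_n(t,y):=y^2\exp\Bigl(\int_t^T\bigl(n\kappa_s-\beta^\pm_s/n\bigr)ds\Bigr),\qquad n\in(0,\infty).
\]
Call $t$ \emph{regular} if the indefinite integrals of $\kappa,\beta^+,\beta^-$ have derivatives $\kappa_t,\beta^+_t,\beta^-_t$ at $t$. Almost every time is regular, and every time is if the coefficients are continuous.

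\begin{lemma}\label{power}
Let $n>0$ and $\gamma:=(n+1)/2$. Then $\HH[F_n^\gamma](t,y)=0$ for regular $t$ and $y\neq0$.
\end{lemma}

\begin{proof}
For $\psi:=F_n^\gamma$ we have $\partial_y\psi=2\gamma\psi/y$ and $\partial_{yy}\psi=2\gamma n\psi/y^2$. Substitute $a=|y|\mu/n$ with $\mu\in\R^m_+$. The infimum in \eqref{hjb} becomes
\[
\gamma\psi\Bigl(n\kappa_t+\frac1n\min_{\mu\in\R^m_+}f^\pm_t(\mu)\Bigr)=\gamma\psi\,\bigl(n\kappa_t-\beta^\pm_t/n\bigr)=-\partial_t\psi.\qedhere
\]
\end{proof}

We can now prove Theorem~1 of \citet{LWZ}.

\begin{theorem}\label{main}
In the setting of Section~2, with $\kappa$ integrable and admissible means square-integrable, the following hold.
\begin{enumerate}
\item[(i)] The auxiliary problem has the value function $\tilde V(t,x;w)=V(t,x-w)-(w-z)^2$ and the optimal policy
\[
\pi^*(t,x;w)=\begin{cases}
\mathcal N\bigl(-(x-w)\mu^-_t,\ (x-w)^2\Psi_t\bigr),&x<w,\\
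\mathcal N\bigl((x-w)\mu^+_t,\ (x-w)^2\Psi_t\bigr),&x\ge w.
\end{cases}
\]
\item[(ii)] The mean $a^*(t,x-w)$ of $\pi^*$ is an optimal feedback for the target problem.
\item[(iii)] If $r,b,\sigma,\Psi$ are continuous, then $V$ is the unique viscosity solution of \eqref{hjb} satisfying (G1) or (G2). For measurable coefficients, $V$ is the unique a.e.\ viscosity solution satisfying (G1) or (G2).
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1. Optimality in both problems.}
Under the feedback $a^*$, either state equation takes the form $dy_s=y_s(g^\pm_s\,ds+(h^\pm_s)^\intercal dW_s)$. Here $g^\pm$ and $h^\pm$ are deterministic, $g^\pm$ is bounded and $h^\pm$ is square-integrable. These coefficients are Lipschitz in the state with a square-integrable constant, so the unique solution is
\[
y_s=y\exp\Bigl(\int_t^s\bigl(g^\pm_\theta-\tfrac12\|h^\pm_\theta\|^2\bigr)d\theta+\int_t^s(h^\pm_\theta)^\intercal dW_\theta\Bigr).
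\]
Its second moments are bounded, so the feedback is admissible. It never vanishes if $y\ne0$, and it is identically zero if $y=0$. In both cases it attains the lower bound of Lemma~\ref{stop}. This proves (i). Since $a^*$ does not depend on $\kappa$, the case $\kappa=0$ proves (ii).

\medskip
\emph{2. The viscosity inequalities.}
Clearly $V$ is continuous and satisfies the terminal condition, (G1) and (G2). Let $t<T$ be regular. At a local maximum $(t,y)$ of $V-\varphi$ we have $\partial_t\varphi\ge\partial_tV$ and $\partial_y\varphi=\partial_yV$. If $y\ne0$, then also $\partial_{yy}\varphi\ge\partial_{yy}V$, so $\HH[\varphi]\ge\HH[V]=0$ by Lemma~\ref{power} with $n=1$. At a local minimum these inequalities are reversed.

At $y=0$ we have $\partial_tV=\partial_yV=0$. At a maximum, $\partial_{yy}\varphi\ge0$ because $V(t,\cdot)$ is smallest at $0$, and so $\HH[\varphi]=\partial_t\varphi\ge0$. At a minimum, taking $a=0$ gives $\HH[\varphi]\le\partial_t\varphi\le0$.

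\medskip
\emph{3. Uniqueness under (G1).}
Let the coefficients be continuous; the appendix gives the one change needed otherwise. Let $v$ be a viscosity solution satisfying (G1) on a strip $[t_0,T]\times\R$. We show that $v=V$ on that strip. For $n,\lambda>0$ and $\gamma=(n+1)/2$, put
\[
\Phi:=\lambda+\frac\lambda\gamma\bigl[(F_n/\lambda)^\gamma-1\bigr].
\]
This function grows like $|y|^{n+1}$, uniformly in $t$, and $\HH[\Phi]=0$ for $y\ne0$ by Lemma~\ref{power}. Bernoulli's inequality gives $\Phi\ge F_n$ if $n>1$ and $\Phi\le F_n$ if $n<1$, with equality where $F_n=\lambda$. Note also that $F_n=v$ at time $T$. We claim that
\begin{equation}\label{claim}
v\le\Phi\quad\text{if }n>q-1,\qquad\qquad v\ge\Phi\quad\text{if }0<n<p-1 .
\end{equation}
Write $e(t):=\varepsilon/(t-t_0)$ with $\varepsilon>0$, so that $e'<0$.

In the first case $n>1$. Thus $\Phi$ is $C^{1,2}$ across $y=0$, where its derivatives vanish, and $\HH[\Phi]=0$ everywhere. The difference $v-\Phi$ is nonpositive at time $T$ and tends uniformly to $-\infty$ as $|y|\to\infty$. If it were positive somewhere, then for small $\varepsilon$ the function $v-\Phi-e$ would attain a positive maximum at a time in $(t_0,T)$. This contradicts \eqref{sub}, since $\HH[\Phi+e]=e'<0$.

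In the second case $v-\Phi$ is nonnegative at time $T$ and tends uniformly to $+\infty$. If it were negative somewhere, then for small $\varepsilon$ the function $v-\Phi+e$ would attain a negative minimum at some $(t,y)$ with $t_0<t<T$. For $y\ne0$ this contradicts \eqref{super}, since $\HH[\Phi-e]=-e'>0$. For $y=0$ the point also minimizes $\Phi$, hence it minimizes $v+e$. Then $\HH[-e]=-e'>0$ gives the same contradiction. This proves \eqref{claim}.

Given $(t,y)$ with $y\ne0$, choose $\lambda=F_n(t,y)$ in \eqref{claim}. Using continuity at $y=0$, we obtain
\[
F_{n'}\le v\le F_n\qquad\text{whenever }0<n'<p-1\text{ and }n>q-1 .
\]
In particular (G1) holds with $p=q=2$, so these bounds are valid for all $0<n'<1<n$. Letting $n',n\to1$ gives $v=F_1=V$.

\medskip
\emph{4. Uniqueness under (G2).}
Let $s$ be the smallest time such that $v=V$ on $[s,T]\times\R$, and choose $c>0$ with $V\ge2cy^2$. If $s>0$, then (G2) provides $t_0<s$ such that $|v(t,y)-V(s,y)|\le c(1+y^2)$ for $t\in[t_0,s]$. Hence (G1) holds on $[t_0,T]\times\R$, and Step~3 contradicts the choice of $s$. Therefore $s=0$.
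\end{proof}

Two further facts follow from this argument. First, Lemma~\ref{stop} uses only the drift and the quadratic variation of the wealth. So $\pi^*$ remains optimal among non-Gaussian and path-dependent policies with the same covariance rule and square-integrable nonnegative means.

Second, the optimal mean process is unique up to null sets. If $y\ne0$, equality in \eqref{key} forces $a_s=a^*(s,y_s)$ before $\tau$. The state then agrees with the exponential of Step~1 up to $\tau$, so $\tau=T$. If $y=0$, note that the drift of $y_s^2$ is at least $-\|\rho_s\|^2y_s^2$, so $\exp(\int_t^s\|\rho_\theta\|^2d\theta)\,\E[y_s^2]$ is nondecreasing. Zero cost then forces $y_s\equiv0$, and hence $a=0$ by \eqref{dyn}.

\section{An Example}
This section explains the conventions of Section~2 and plays no part in the proof. Take $m=1$ and $\sigma=\rho=\Psi=1$. Then $V(t,y)=y^2$ for $y\le0$ and $V(t,y)=e^{T-t}y^2$ for $y\ge0$.

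\textbf{Square-integrability of the mean.}
Start from $y\ne0$ at a time $t<T$ and use the mean $|y_s|/\sqrt{T-s}$. Up to a bounded term, $\log|y_s|$ is a Brownian motion with drift $-1/2$ run on the clock $\int_t^s(1+(T-\theta)^{-1})\,d\theta$. The clock diverges at $T$, so $y_T=0$ almost surely. Part~(i) would be false if this policy were admissible.

\textbf{Exceptional times.}
The function $\varphi=V+T-t$ touches $V$ from above at $(T,-1)$, where $\HH[\varphi]=-1$. So the viscosity inequalities cannot be imposed at $t=T$. Next, change $\Psi$ to $2$ at a single time $t_1\in(0,T)$. This leaves $V$ unchanged but gives $\HH[V](t_1,-1)=1$, violating \eqref{super}. For measurable coefficients, a null set of times must therefore be excluded.

\textbf{Behavior at infinity.}
Return to $\Psi\equiv1$ and let $R_t:=1/(T-t)$. Define $v(t,y):=2R_t|y|-R_t^2$ for $t<T$ and $y\le-R_t$, and $v:=V$ elsewhere. Then $v$ is continuous, $v(T,y)=y^2$, and $0\le v\le V$. A test function touching $v$ from below at a point with $y\le-R_t$ has $\partial_y\varphi<0$ and $\partial_{yy}\varphi\le0$, so $\HH[\varphi]=-\infty$. Thus $v$ satisfies \eqref{super} everywhere and yet lies strictly below $V$ at some points. It fails \eqref{sub}, so it is not a second solution. It does show that the comparison principle for \eqref{hjb} is false under the bound $|v|\le C(1+y^2)$ alone.

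\section{Conclusions}
The control assertions of the theorem of \citet{LWZ} all follow from inequality \eqref{key}. A covariance proportional to $(x-w)^2$ adds the same term $\kappa_s$ to the growth rate of $(x_s-w)^2$ whatever the mean is. It therefore changes the value but leaves the optimal mean alone. The viscosity characterization is independent of this argument, and under (G1) or (G2) it follows from power solutions and Bernoulli's inequality.

\section*{Appendix}
\appendix
\section{Viscosity Solutions with Measurable Coefficients}

The functions $\tilde P^\pm$ are absolutely continuous, so Step~2 shows that $V$ is an a.e.\ viscosity solution. For uniqueness, only \eqref{claim} needs a new justification when $v$ is an a.e.\ viscosity solution.

We use a standard fact: a continuous function $k$ that is differentiable at $t$ has a $C^1$ majorant and a $C^1$ minorant with the same value and derivative at $t$. One may take
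\[
k(t)+k'(t)(s-t)\pm\int_0^{2|s-t|}\omega(\delta)\,d\delta,\qquad
\omega(\delta):=\sup_{0<|\theta-t|\le\delta}\Bigl|\frac{k(\theta)-k(t)}{\theta-t}-k'(t)\Bigr| .
\]

For $n>q-1$ let $M(s):=\max_y(v-\Phi)(s,y)$ on $[t_0,T]$. The maximum is attained in a fixed bounded interval, so $M$ is absolutely continuous. Almost every $t\in(t_0,T)$ is regular, lies outside the exceptional set of $v$, and is a point of differentiability of $M$. Fix such a $t$ and a maximizer $\bar y$. The function $\Phi+M$ touches $v$ from above at $(t,\bar y)$. It has the form $A^\pm(s)|y|^{n+1}+B(s)$, with $A^\pm$ and $B$ continuous and differentiable at $t$. Replacing them by their $C^1$ majorants gives a test function $\varphi$ with $\HH[\varphi](t,\bar y)=M'(t)$, by Lemma~\ref{power} if $\bar y\neq0$ and directly if $\bar y=0$. By \eqref{sub}, $M'\ge0$ almost everywhere. Hence $M\le M(T)\le0$.

For $0<n<p-1$ let $M(s):=\min_y(v-\Phi)(s,y)$ and use minorants. If the minimizer is $\bar y=0$, first discard the nonnegative term $A^\pm(s)|y|^{n+1}$. Now \eqref{super} gives $M'\le0$ almost everywhere, so $M\ge M(T)\ge0$. This proves \eqref{claim}, and the rest of Steps~3 and~4 applies unchanged. \qed

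\end{document}
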